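# A SHORT PROOF OF THE CONVERGENCE ESTIMATE FOR A GRADIENT-TYPE METHOD WITH ADAPTATION TO INEXACTNESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A gradient-type method replaces the objective, at each step, by a simpler function lying above it. For a convex function $f$ with $L$-Lipschitz gradient on a closed convex set $Q\subset\mathbb R^n$, such a function comes from the bounds

$$
0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le \frac L2\|y-x\|^2. \tag{1.1}
$$

They lead to an error of order $1/N$ after $N$ steps.

Much less than (1.1) is needed. In the theory of relative smoothness [2, 3], the squared norm gives way to the *Bregman divergence*

$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge 0, \tag{1.2}
$$

where $d$ is convex and differentiable at the points of $Q$. The inexact oracle of Devolder, Glineur and Nesterov [4] allows an additive error $\delta$. The $(\delta,L)$-model of Gasnikov and Tyurin [5] allows an arbitrary convex function $\psi(\cdot,x)$ in place of the linear term.

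Stonyakin [1] combined these relaxations with errors proportional to $\|y-x\|$. His main theorem [1, Theorem 2.1] bounds the accuracy and the cost of a method that tunes the smoothness constant and two error levels as it runs. The purpose of this note is to simplify the proof of that theorem.

The proof in [1] starts by quoting [5, Lemma 1], a form of the three-point inequality of Chen and Teboulle [6]. It says that if $\varphi$ is convex and $y$ minimizes $\varphi+V(\cdot,z)$ on $Q$, then

$$
\varphi(y)+V(y,z)+V(x,y)\le\varphi(x)+V(x,z)\qquad\forall x\in Q. \tag{1.3}
$$

The derivation of (1.3) in [5] has three ingredients:

(a) a subgradient $g\in\partial\varphi(y)$ such that $\langle g+\nabla d(y)-\nabla d(z),x-y\rangle\ge0$ for all $x\in Q$;

(b) the subgradient inequality for $g$;

(c) the identity $\langle\nabla d(y)-\nabla d(z),y-x\rangle=V(y,z)+V(x,y)-V(x,z)$.

In [5], property (a) is part of the definition of a solution. For an actual minimizer it is an optimality theorem for a nonsmooth constrained problem, and needs its own proof. The later papers [7, 8] follow the same scheme. The backtracking analyses of the Bregman proximal gradient method in [9] and in the recent paper [10] also rest on a subgradient optimality condition.

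Our proof uses none of (a), (b), (c). We subtract the divergence to the *new* iterate from the objective of the auxiliary problem. The remaining function is convex, because $d$ cancels. The new iterate still minimizes it, because the subtracted term vanishes there to first order. Its values at the new iterate and at the solution give the two sides of the required one-step estimate.

The elementary facts involved are known. Comparing a minimizer with nearby points of a segment is a classical device, normally used to derive an optimality condition [11, Ch. II, §2]. It also underlies the fact that a Fréchet subgradient of a convex function is an ordinary subgradient [12, Proposition 8.12]. The closest argument we know is that of Aubin-Frankowski, Korba and Léger [13, Lemma 3], who already obtain (1.3) without subgradients. They use an optimality condition in directional derivatives and calculus rules for the corresponding Bregman divergences, one of which expresses the same cancellation. We need neither this calculus nor any derivative of the model. The final summation is standard, and the idea of counting doublings is taken from Nesterov [14].

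The note is organized as follows.

— In Section 2 we prove both assertions of Stonyakin's theorem from the definitions, with the original constants and without auxiliary lemmas (Theorem 2.1).

— In Section 3 we explain a misprint in the indices of the estimate displayed in [1], and show by an example that it must be corrected.

## 2. The $(\delta,\gamma,\Delta,L)$-model and a direct proof of the convergence estimate for the gradient method

We first recall the model and the method of [1]. Let $L>0$ and $\delta,\gamma,\Delta\ge0$, and let $\|\cdot\|$ be any norm.

**Definition 2.1.** A *$(\delta,\gamma,\Delta,L)$-model* of $f$ at $x\in Q$ consists of a number $f_\delta(x)$ and a convex function $\psi(\cdot,x)$ on $Q$ such that $\psi(x,x)=0$ and, for all $y\in Q$,

$$
-\gamma\|y-x\|\le f(y)-f_\delta(x)-\psi(y,x)\le LV(y,x)+\Delta\|y-x\|+\delta. \tag{2.1}
$$

Taking $y=x$ gives

$$
f_\delta(x)\le f(x)\le f_\delta(x)+\delta. \tag{2.2}
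$$

**Example 2.1.** Let $Q=\mathbb R$, $d(x)=x^2/2$, $f(x)=f_\delta(x)=|x|$ and $\psi(y,x)=(y-x)\operatorname{sign}x$. The middle expression in (2.1) lies between $0$ and $2|y-x|$. So this is a $(\delta,0,2,L)$-model for all $\delta\ge0$ and $L>0$.

**Algorithm 1** (the adaptive gradient method of [1]).

*Input:* a point $x^0\in Q$ and positive numbers $L_0\le2L$, $\Delta_0\le2\Delta$, $\delta_0\le2\delta$.

For $k=0,1,\dots,N-1$:

1. Set $(L_{k+1},\Delta_{k+1},\delta_{k+1}):=\frac12(L_k,\Delta_k,\delta_k)$.
2. Find a minimizer $x^{k+1}$ of $\psi(x,x^k)+L_{k+1}V(x,x^k)$ over $x\in Q$.
3. End the iteration if
$$
f_\delta(x^{k+1})\le f_\delta(x^k)+\psi(x^{k+1},x^k)+L_{k+1}V(x^{k+1},x^k)+\Delta_{k+1}\|x^{k+1}-x^k\|+\delta_{k+1}. \tag{2.3}
$$
Otherwise double $L_{k+1},\Delta_{k+1},\delta_{k+1}$ and return to step 2.

*Output:* $\displaystyle\hat x=\frac1{S_N}\sum_{k=0}^{N-1}\frac{x^{k+1}}{L_{k+1}}$, where $\displaystyle S_N=\sum_{k=0}^{N-1}\frac1{L_{k+1}}$.

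As in [1], the method presupposes that the minimum in step 2 is attained. If $\delta$ or $\Delta$ is zero, the corresponding initial value is zero too, and its ratio is omitted from the maxima below.

**Theorem 2.1** (Stonyakin). *Let $f:Q\to\mathbb R$ be convex and have a $(\delta,\gamma,\Delta,L)$-model at every point of $Q$. Let $x_*$ be a minimizer of $f$ with $V(x_*,x^0)\le R^2$. Then the output of Algorithm 1 satisfies*

$$
f(\hat x)-f(x_*)\le\frac{R^2}{S_N}+\frac1{S_N}\sum_{k=0}^{N-1}\frac{\delta_{k+1}+\Delta_{k+1}\|x^{k+1}-x^k\|+\gamma\|x^k-x_*\|}{L_{k+1}}+\delta, \tag{2.4}
$$

*and the total number $T$ of executions of step 2 satisfies*

$$
T\le 2N+\log_2K,\qquad K=\max\Big\{\frac{2L}{L_0},\frac{2\delta}{\delta_0},\frac{2\Delta}{\Delta_0}\Big\}. \tag{2.5}
$$

*Proof.* 1. Fix a completed iteration $k$, write $y=x^{k+1}$, and put

$$
h(x)=f_\delta(x^k)+\psi(x,x^k)+L_{k+1}\big(V(x,x^k)-V(x,y)\big).
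$$

The term $d(x)$ cancels in the bracket, so the bracket is affine in $x$ and $h$ is convex. By step 2, the point $y$ minimizes $h+L_{k+1}V(\cdot,y)$ on $Q$. Compare it with $y_t=y+t(x_*-y)\in Q$, where $0<t\le1$. Since $V(y_t,y)=o(t)$ by the definition of $\nabla d(y)$,

$$
h(y)\le h(y_t)+L_{k+1}V(y_t,y)\le(1-t)h(y)+t\,h(x_*)+o(t). \tag{2.6}
$$

Subtracting $(1-t)h(y)$, dividing by $t$ and letting $t\to0$ gives $h(y)\le h(x_*)$.

The test (2.3), together with (2.2), bounds $h(y)$ from below. The left inequality in (2.1) bounds $h(x_*)$ from above. Thus

$$
\begin{aligned}
f(x^{k+1})-\delta-\delta_{k+1}&-\Delta_{k+1}\|x^{k+1}-x^k\|\le h(y)\le h(x_*)\\
&\le f(x_*)+\gamma\|x^k-x_*\|+L_{k+1}\big(V(x_*,x^k)-V(x_*,x^{k+1})\big).
\end{aligned}
\tag{2.7}
$$

Divide by $L_{k+1}$ and sum over $k$. The divergences add up to $V(x_*,x^0)-V(x_*,x^N)\le R^2$, and $\sum_k f(x^{k+1})/L_{k+1}\ge S_Nf(\hat x)$ by convexity. Division by $S_N$ gives (2.4).

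2. The current parameters always equal $\lambda(L_0,\Delta_0,\delta_0)$ for a single number $\lambda$, and initially $\lambda=1\le K$. If $\lambda\ge K/2$, they are at least $L,\Delta,\delta$ respectively, so (2.3) holds by (2.1) and $f_\delta\le f$. Hence every iteration ends, and $\lambda$ never exceeds $K$. During $N$ iterations, $\lambda$ is halved $N$ times and doubled $T-N$ times. Therefore $2^{T-2N}\le K$, which is (2.5). ∎

**Remark 2.1.** Part 2 gives $L_{k+1}\le KL_0$, so the first term of (2.4) is at most $KL_0R^2/N$. If $f_\delta=f$, the term $-\delta$ is not needed in (2.7), and the last term of (2.4) disappears.

**Remark 2.2.** The proof does not use strong convexity of $d$, continuity or subdifferentiability of $\psi$, or uniqueness of the minimizer in step 2. Nor does it use the optimality of $x_*$, which may be any point of $Q$ with $V(x_*,x^0)\le R^2$. The inequality $h(y)\le h(x)$ for all $x\in Q$ is a rearrangement of (1.3) with $\varphi=\psi(\cdot,x^k)/L_{k+1}$ and $z=x^k$. So the single line (2.6) replaces both the lemma quoted in [1] and the optimality theorem behind it.

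**Remark 2.3.** The same line covers the approximate solutions of step 2 considered in [5, 8]. Let $\Phi$ be the objective of step 2, and suppose that some $g\in\partial\Phi(y)$ satisfies $\langle g,x-y\rangle\ge-\tilde\delta$ for all $x\in Q$. Then $\Phi(y)\le\Phi(y_t)+t\tilde\delta$. This adds $t\tilde\delta$ to the upper bounds in (2.6), and hence $\tilde\delta$ to the right side of (2.4).

## 3. On the indices in the estimate, with a nonsmooth example

The formula displayed in [1, Theorem 2.1] has $\delta_k,\Delta_k,L^{k+1}$ where (2.4) has $\delta_{k+1},\Delta_{k+1},L_{k+1}$. This is a misprint. The proof in [1] works with the indices of (2.4), and so does the subsequent version [7, Corollary 1.1]. Read literally, the displayed formula is false.

**Example 3.1.** In Example 2.1 take $L=1$ and $\delta=0.01$. Run one iteration with

$$
x^0=0.1,\qquad L_0=\tfrac18,\qquad\Delta_0=\tfrac14,\qquad\delta_0=0.01.
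$$

Here $x_*=0$, and we may take $R^2=0.005$. The trial values are $L_1=\frac1{16},\frac18,\dots$, with $\Delta_1=2L_1$, $\delta_1=0.08L_1$ and $x^1=0.1-1/L_1$. For $L_1\le1$, the test (2.3) becomes

$$
\frac{3}{2L_1}\le2.2+0.08L_1.
$$

It fails for $L_1\le\frac12$ and holds for $L_1=1$. Hence $S_1=1$, $\hat x=-0.9$ and $f(\hat x)-f(x_*)=0.9$. With $\delta_0,\Delta_0$ in place of $\delta_1,\Delta_1$, the right side of (2.4) would be

$$
0.005+0.01+0.25+0.01=0.275<0.9.
$$

With the correct indices it is $2.095$.

## Conclusion

The accuracy estimate for Stonyakin's method comes from comparing two values of one convex function at each iteration. The cost estimate comes from following one scalar. Compared with the proof in [1, 5], the argument keeps the final summation and removes the optimality theorem, the subgradients of the model and the three-point identity. Its only analytic input is the definition of the gradient of $d$.

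Our proof can be substituted wherever the theorem is used, in particular in the treatment of nonsmooth problems in [1, Section 3]. The results of [1, Section 4] under the Polyak–Łojasiewicz condition concern a different algorithm and are not considered here.
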